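# On the limits of criteria for the Aubin property of non-amply parameterized variational systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parameterized variational systems with nondegenerate, cone reducible constraints which satisfy the second-order sufficient condition. We show that the Aubin property of the solution map imposes a lower bound on the rank of the Jacobian of the Lagrangian, restricted to the span of the critical cone. The bound is the least dimension of a face of this cone whose normal cone has dimension at most the corank of the parameterization. For pointed polyhedral, Lorentz and Löwner cones and their products, and for every corank below the dimension of the cone, the bound is attained by a convex quadratic program satisfying the directional criterion of Gfrerer and Outrata. In terms of these two ranks, that criterion thus cannot be improved on this class. For symmetric Jacobians and semialgebraic critical cones we also bound the number of positive eigenvalues from below.

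**Keywords:** solution map, Aubin property, non-ample parameterization, critical cone, directional limiting coderivative

**Mathematics Subject Classification:** 49J53, 90C31, 90C22

## 1 Introduction

In [14, 15], Gfrerer and Outrata used directional limiting coderivatives to obtain a sufficient condition for the Aubin property of the solution map to the generalized equation (GE)

$$0\in M(p,x):=H(p,x)+\hat N_\Gamma(x),\qquad \Gamma=g^{-1}(D).\tag{1}$$

Their criterion is designed for *non-ample* parameterizations, where $\nabla_pH(\bar p,\bar x)$ is not surjective. It exploits the fact that a system exposed to fewer perturbations may be more degenerate and still remain stable. We ask how much degeneracy is compatible with the Aubin property, and how much of it the criterion can certify.

For ample parameterizations the situation is well understood. The Aubin property is then equivalent to strong regularity over convex polyhedra [11] and over $C^2$-cone reducible convex sets [19]. At local minimizers of second-order cone and semidefinite programs it forces the strong second-order sufficient condition [7, 8]. In the non-ample case these conclusions fail, and the later works [4, 16] concentrate on sufficient conditions. We are not aware of an earlier result that quantifies what survives at a given corank.

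Let $C$ be the critical cone and $d$ its dimension. Let $A$ and $B$ be the derivatives of the Lagrangian with respect to $x$ and $p$, compressed to the span of $C$. Put $c=d-\operatorname{rank}B$ and

$$r_C(c):=\min\{\dim F\mid F\text{ is a face of }C,\ \nu(F)\le c\},\tag{2}$$

where $\nu(F)$ is the dimension of the normal cone to $C$, within its span, along $F$. Under cone reducibility, nondegeneracy and the second-order sufficient condition we prove the following.

* The Aubin property implies $\operatorname{rank}A\ge r_C(c)$ (Theorem 2). Neither symmetry of $A$, nor uniqueness of solutions, nor metric subregularity is assumed.
* If $A$ is symmetric and $C$ is semialgebraic, the Aubin property implies a partial strong second-order condition, which becomes the full one for $c=0$ (Theorem 3).
* If $C$ is pointed and facially exposed, its dual is cone reducible and $c<d$, then the rank $r_C(c)$ is attained by a system satisfying the Gfrerer–Outrata criterion (Theorem 4).

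For the Löwner cone of order $k$ and $c=j(j+1)/2$, $j<k$, the directional criterion tolerates a rank that is lower by $j(k-j)$ than the bound $d-c$ imposed by the standard coderivative condition. By Theorem 2, no criterion can gain more.

For Löwner cones our bound resembles the rank inequalities of Barvinok [3], Pataki [21] and Alizadeh, Haeberly and Overton [1]. Those concern extreme or nondegenerate solutions of a single linear semidefinite program. Relatives of the case $\operatorname{rank}A=1$ are the theorem of Friedland and Loewy on multiple extreme eigenvalues in matrix subspaces [13] and the convexity results for joint numerical ranges in [17].

Section 2 fixes the setting and recalls the criterion. Section 3 collects properties of the graphical derivative of the solution map. The bounds and their attainment are proved in Section 4, and Section 5 evaluates them for the standard cones.

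We write $\operatorname{sp}K$ for the linear hull of $K$, $[a]$ for the line spanned by $a$, $\mathbb B$ for the closed unit ball, and $K^*=-K^\circ$ for the dual of a cone $K$. The tangent cone $T$ and the regular and limiting normal cones $\hat N$, $N$ are those of [23].

## 2 Problem formulation and preliminaries

In (1), $H:\mathbb R^l\times\mathbb R^n\to\mathbb R^n$ is of class $C^1$, $g$ is of class $C^2$ and $D$ is closed. Put $S(p)=\{x\mid 0\in M(p,x)\}$ and fix $(\bar p,\bar x)\in\operatorname{gph}S$.

**Definition 1.** $S$ has the *Aubin property* around $(\bar p,\bar x)$ if, for some $\kappa\ge 0$ and some neighborhoods $V$ of $\bar p$ and $U$ of $\bar x$,

$$S(p)\cap U\subset S(p')+\kappa\|p-p'\|\mathbb B\quad\text{for all }p,p'\in V.$$

The infimum of such $\kappa$ is denoted by $\operatorname{lip}S(\bar p,\bar x)$.

**Definition 2.** Let $\Psi$ be a multifunction and $z\in\operatorname{gph}\Psi$. The *graphical derivative* $D\Psi(z)$ is the multifunction with graph $T_{\operatorname{gph}\Psi}(z)$. The *directional limiting coderivative* $D^*\Psi(z;\zeta)(v)$ consists of all $w$ such that $(w,-v)$ is a limit of regular normals to $\operatorname{gph}\Psi$ at points $z+t_i\zeta_i$, where $t_i\searrow0$ and $\zeta_i\to\zeta$. For $\zeta=0$ one obtains the *limiting coderivative* $D^*\Psi(z)$.

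**Theorem 1** ([14]; [15, Theorem 1, conditions (i) and (iv)])**.** *Let $M$ have a closed graph and assume that*

*(C1) for every $q\in\mathbb R^l$ there is $u$ with $0\in DM(\bar p,\bar x,0)(q,u)$;*

*(C2) for every nonzero $(q,u)$ with $0\in DM(\bar p,\bar x,0)(q,u)$,*

$$(q^*,0)\in D^*M((\bar p,\bar x,0);(q,u,0))(v)\ \Rightarrow\ q^*=0,\ v=0.$$

*Then $S$ has the Aubin property around $(\bar p,\bar x)$.*

Following [6, Definition 3.135], a set is *cone reducible* at its point $\bar z$ if near $\bar z$ it equals $h^{-1}(\Theta)$. Here $\Theta$ is a pointed closed convex cone, $h$ is of class $C^2$, $h(\bar z)=0$ and $\nabla h(\bar z)$ is surjective. Convex polyhedra, Lorentz cones, Löwner cones and their products are cone reducible at all their points, see [6, Examples 3.139, 3.140] and [5, Lemma 15]. We assume:

**(A1)** $D$ is cone reducible at $g(\bar x)$, by means of $h$ and $\Theta$.

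**(A2)** $\bar x$ is nondegenerate, i.e., $\nabla b(\bar x)$ is surjective for $b:=h\circ g$.

There is then a unique $\bar\mu\in\Theta^\circ$ with $\bar H+\nabla b(\bar x)^T\bar\mu=0$, where $\bar H:=H(\bar p,\bar x)$. We introduce the critical cone and its span,

$$C:=T_\Gamma(\bar x)\cap[\bar H]^\perp,\qquad E:=\operatorname{sp}C,\qquad d:=\dim E,$$

and disregard the trivial case $d=0$. With $P_E$ the orthogonal projection onto $E$, put

$$A:=P_E\big(\nabla_xH(\bar p,\bar x)+\nabla^2\langle\bar\mu,b\rangle(\bar x)\big)\big|_E,\qquad B:=P_E\nabla_pH(\bar p,\bar x),\qquad c:=d-\operatorname{rank}B .$$

We call $c$ the *corank* of the parameterization. It is at most $n-\operatorname{rank}\nabla_pH(\bar p,\bar x)$. Our last assumption is

**(A3)** There is $\alpha>0$ such that $\langle u,Au\rangle\ge\alpha\|u\|^2$ for all $u\in C$.

For $H=\nabla_xf$ this is the usual second-order sufficient condition, including the curvature term. We put $\gamma:=\|A\|/\alpha\ge1$.

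The interior, the dual and the normal cones of $C$ are always taken in $E$. The linearization of (1) is the complementarity problem

$$u\in C,\qquad s:=Au+Bq\in C^*,\qquad\langle u,s\rangle=0.\tag{3}$$

Any two solutions $(q,u)$, $(q',u')$ of (3) satisfy

$$0\le\langle u,s'\rangle\le\langle u,s'\rangle+\langle u',s\rangle=-\langle u'-u,s'-s\rangle.\tag{4}$$

For $u\in C$ let $F(u)$ be the face of $C$ containing $u$ in its relative interior. Thus $u\pm\varepsilon v\in F(u)$ for $v\in\operatorname{sp}F(u)$ and small $\varepsilon>0$. For a face $F$ and an integer $m\ge0$ put

$$F^\triangle:=C^*\cap F^\perp,\qquad\nu(F):=\dim F^\triangle,\qquad C_m:=\{u\in C\mid\dim F(u)\le m\}.$$

One has $N_C(u)=-F(u)^\triangle$.

We will use the theorem of Anderson and Klee [2]: for a closed convex set in a $d$-dimensional space and $0\le j<d$, the points whose normal cone has dimension at least $d-j$ form a set of $\sigma$-finite $j$-dimensional Hausdorff measure.

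## 3 The graphical derivative of the solution map

Assumptions (A1)–(A3) are in force throughout this section. Put $\Sigma:=DS(\bar p,\bar x)$. Since $M$ need not be metrically subregular, we cannot identify $\Sigma$ with the solution map of (3). Part (c) below shows that $\Sigma$ is nevertheless large enough for our purposes.

**Lemma 1.**

*(a) Every $(q,u)\in\operatorname{gph}\Sigma$ solves (3).*

*(b) If $S$ has the Aubin property around $(\bar p,\bar x)$ and $\kappa=\operatorname{lip}S(\bar p,\bar x)$, then $\Sigma$ has nonempty compact values and $\Sigma(q)\subset\Sigma(q')+\kappa\|q-q'\|\mathbb B$ for all $q,q'$.*

*(c) For every $z\in\operatorname{int}C$ there is $(q,u)\in\operatorname{gph}\Sigma$ with $B^Tu=B^Tz$ and $\|u\|\le\gamma\|z\|$.*

*Proof.* We first straighten $\Gamma$. Let $R$ be a right inverse of $\nabla b(\bar x)$ and let $\Phi$ be the local inverse of

$$x\mapsto x-\bar x+R\big(b(x)-\nabla b(\bar x)(x-\bar x)\big).$$

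Then $\Phi$ is of class $C^2$, $\Phi(0)=\bar x$, $\nabla\Phi(0)=I$ and $b(\Phi(y))=\nabla b(\bar x)y$. With the closed convex cone $K:=T_\Gamma(\bar x)=\nabla b(\bar x)^{-1}\Theta$, the substitution $x=\Phi(y)$ turns (1) locally into

$$0\in\nabla\Phi(y)^TH(p,\Phi(y))+N_K(y).$$

Differentiating the linear function $\langle\bar\mu,b\circ\Phi\rangle$ twice gives $\nabla^2\langle\bar H,\Phi\rangle(0)=\nabla^2\langle\bar\mu,b\rangle(\bar x)$. The substitution changes neither $\Sigma$ nor $\operatorname{lip}S$. We may therefore assume that $(\bar p,\bar x)=(0,0)$, $\Gamma=K$ and $A=P_E\nabla_xH(0,0)|_E$. Note that $\bar H\in K^*$.

(a) Let $t_iu_i\in S(t_iq_i)$ with $t_i\searrow0$ and $(q_i,u_i)\to(q,u)$. Put $\tilde s=\nabla H(0,0)(q,u)$. The vector

$$H(t_iq_i,t_iu_i)=\bar H+t_i\tilde s+o(t_i)$$

lies in $K^*$ and is orthogonal to $u_i\in K$. Testing it with elements of $C$ gives $s=P_E\tilde s\in C^*$. Testing it with $u_i$ and using $\langle\bar H,u_i\rangle\ge0$ gives $u\in C$ and $\langle s,u\rangle\le0$. Hence (3) holds.

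(b) For sequences as in (a) and large $i$ there are $t_iu_i'\in S(t_iq')$ with $\limsup\|u_i'-u_i\|\le\kappa\|q-q'\|$. Any cluster point of $(u_i')$ belongs to $\Sigma(q')$, which proves the inclusion. The values are nonempty because $0\in\Sigma(0)$. They are compact because (3) and (A3) give $\alpha\|u\|\le\|Bq\|$.

(c) Fix $\rho>0$ and let the parameter depend on $x$ through

$$p(t,x):=\rho\,\nabla_pH(0,0)^T(x-tz),\qquad G(t,x):=H(p(t,x),x).$$

The matrix $J:=\nabla_xG(0,0)$ satisfies $\langle u,Ju\rangle\ge\alpha\|u\|^2$ on $C$. We claim that for small $\varepsilon>0$

$$\langle G(0,x),x\rangle\ge\tfrac\alpha2\|x\|^2\quad\text{for all }x\in K\cap\varepsilon\mathbb B.$$

Otherwise there are $t_i\searrow0$ and unit vectors $u_i\in K$, $u_i\to u$, with

$$\langle\bar H,u_i\rangle+t_i\langle u,Ju\rangle+o(t_i)<t_i\alpha/2.$$

Since $\langle\bar H,u_i\rangle\ge0$, this gives $u\in C$ and $\langle u,Ju\rangle\le\alpha/2$, a contradiction.

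By Brouwer's theorem, for small $t>0$ the variational inequality of $G(t,\cdot)$ over $K\cap\varepsilon\mathbb B$ has a solution $x_t$. Testing it with $0$ yields

$$\tfrac\alpha2\|x_t\|^2\le\langle G(0,x_t)-G(t,x_t),x_t\rangle,$$

so $x_t=O(t)$. The ball constraint is thus inactive for small $t$, and $x_t\in S(p(t,x_t))$. A cluster point $u_\rho$ of $x_t/t$ satisfies

$$u_\rho\in\Sigma(q_\rho),\qquad q_\rho:=\rho B^T(u_\rho-z).$$

Put $s_\rho=Au_\rho+Bq_\rho$ and choose $\delta>0$ such that the $\delta$-ball around $z$ in $E$ lies in $C$. By (a),

$$\delta\|s_\rho\|\le\langle s_\rho,z-u_\rho\rangle=\langle Au_\rho,z-u_\rho\rangle-\frac{\|q_\rho\|^2}{\rho}\le\|A\|\|u_\rho\|\|z\|-\alpha\|u_\rho\|^2 .$$

Hence $\|u_\rho\|\le\gamma\|z\|$, and $s_\rho$ and $Bq_\rho$ are bounded independently of $\rho$. As $q_\rho\in\operatorname{rge}B^T$, the vectors $q_\rho$ are bounded too. Thus $B^T(u_\rho-z)=q_\rho/\rho\to0$ as $\rho\to\infty$, and any cluster point of $(q_\rho,u_\rho)$ has the required properties. ∎

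The next statement is a form of the necessary part of the coderivative criterion [20]. We give a direct proof.

**Lemma 2.** *Let $S$ have the Aubin property around $(\bar p,\bar x)$, let $\kappa=\operatorname{lip}S(\bar p,\bar x)$ and let $(q,u)\in\operatorname{gph}\Sigma$. Then*

$$\|B^Tv\|\le\kappa\|A^Tv\|\quad\text{for all }v\in\operatorname{sp}F(u).$$

*Proof.* For a unit vector $\zeta$ and $t\ge0$ choose $u_t\in\Sigma(q+t\zeta)$ with $\|u_t-u\|\le\kappa t$. Let $s_t$ be the associated vector from (3), so that $s_t-s_0=A(u_t-u)+tB\zeta=O(t)$. If $u\pm\varepsilon v\in C$, then (4) gives

$$\varepsilon|\langle v,s_t\rangle|\le\langle u,s_t\rangle=O(t^2).$$

In particular $\langle v,s_0\rangle=0$, and

$$t\langle B^Tv,\zeta\rangle=\langle v,s_t\rangle-\langle A^Tv,u_t-u\rangle\le O(t^2)+\kappa t\|A^Tv\|.$$

It remains to divide by $t$ and let $t\searrow0$. ∎

## 4 Main results

### 4.1 A lower bound for the rank

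Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A$ and put $\sigma_{d+1}=0$.

**Theorem 2.** *Let (A1)–(A3) hold, let $S$ have the Aubin property around $(\bar p,\bar x)$ and let $\kappa=\operatorname{lip}S(\bar p,\bar x)$.*

*(i) For $m=\operatorname{rank}A$ one has $B^T(\operatorname{int}C)\subset B^T(C_m)$, and*

$$\operatorname{rank}A\ \ge\ r_C(c).\tag{5}$$

*(ii) If $C$ is semialgebraic and $r:=r_C(c)\ge1$, then there is $\delta>0$, depending only on $C$ and $B$, such that*

$$\sigma_r\le\frac\alpha2\quad\Longrightarrow\quad\kappa\,\sigma_r\ge\frac{\delta}{\gamma^2}.$$

*Proof.* We first show that for any $m\in\{0,\dots,d\}$ with $\sigma_{m+1}\le\alpha/2$ and any $z\in\operatorname{int}C$ there is $y\in C_m$ with

$$\|B^T(y-z)\|\le4\gamma^2\kappa\,\sigma_{m+1}\|z\|.\tag{6}$$

Take $(q,u)$ from Lemma 1(c). Let $W\subset E$ be a subspace of codimension $m$ on which $\|A^Tv\|\le\sigma_{m+1}\|v\|$. Consider the nonempty closed convex set $Q=F(u)\cap(u+W)$. For $y=u+v\in Q$,

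$$\alpha\|y\|^2\le\langle A^Ty,y\rangle\le\big(\|A\|\|u\|+\tfrac\alpha2\|v\|\big)\|y\|.$$

Hence $\|v\|\le\|u\|+\|y\|\le(1+\gamma)\|u\|+\frac12\|v\|$, and so $\|v\|\le4\gamma^2\|z\|$.

Thus $Q$ is compact. As in [3, 21], we choose for $y=u+v$ an extreme point of $Q$. Since $F(y)\subset F(u)$, extremality gives $W\cap\operatorname{sp}F(y)=\{0\}$, whence $y\in C_m$. Moreover $v\in\operatorname{sp}F(u)$, so Lemma 2 yields

$$\|B^T(y-z)\|=\|B^Tv\|\le\kappa\sigma_{m+1}\|v\|.$$

This proves (6).

Next put $\Xi=\{y\in C\mid\dim N_C(y)>c\}$. If $c=d$, this set is empty. Otherwise it has $\sigma$-finite Hausdorff measure of dimension $d-c-1$ by the Anderson–Klee theorem. So $B^T\Xi$ is a null set in the $(d-c)$-dimensional space $\operatorname{rge}B^T$. On the other hand, $B^T(\operatorname{int}C)$ is nonempty and open in this space.

(i) For $m=\operatorname{rank}A$ we have $\sigma_{m+1}=0$, and (6) gives the inclusion. It follows that $C_m\not\subset\Xi$. For $y\in C_m\setminus\Xi$ the face $F(y)$ is admissible in (2), which proves (5).

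(ii) By (2), $C_{r-1}\subset\Xi$. The set $B^T(C_{r-1})$ is therefore null. It is semialgebraic by the Tarski–Seidenberg theorem, hence nowhere dense in $\operatorname{rge}B^T$. Choose a unit vector $z\in\operatorname{int}C$ and $\delta>0$ such that $\|B^T(y-z)\|\ge4\delta$ for all $y\in C_{r-1}$, and apply (6) with $m=r-1$. ∎

**Remark 1.** Part (ii) makes the obstruction visible for nonsingular $A$ as well. Let $C$ be semialgebraic, let $A_0$ satisfy (A3) and violate (5), and let $A\to A_0$ with $C$ and $B$ fixed. Then $\sigma_r\le\|A-A_0\|$, so the modulus of $S$ grows at least like $1/\|A-A_0\|$.

Assumption (A3) cannot be replaced by monotonicity.

**Example 1.** Let $\Gamma=\mathbb R\times\mathbb R^l_+$, $x=(y,z)$, $(\bar p,\bar x)=(0,0)$ and

$$H(p,x)=(-z_1-\dots-z_l,\ p_1+y,\ \dots,\ p_l+y).$$

The map $S(p)=[\max_i(-p_i),\infty)\times\{0\}$ has the Aubin property. Here $A$ is skew-symmetric of rank $2$, whereas $c=1$ and $r_C(1)=l$ is arbitrarily large. △

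### 4.2 A lower bound for the number of positive eigenvalues

**Theorem 3.** *Let (A1)–(A3) hold, let $A$ be symmetric and let $C$ be semialgebraic. If $S$ has the Aubin property around $(\bar p,\bar x)$, then there are a face $F$ of $C$ and a subspace $Z\subset\operatorname{sp}F$ such that $A$ is positive definite on $Z$ and*

$$(\dim F-\dim Z)+\nu(F)\le c.\tag{7}$$

*In particular, the number $n_+(A)$ of positive eigenvalues of $A$ satisfies*

$$n_+(A)\ge\min\{\dim F+\nu(F)-c\mid F\text{ is a face of }C,\ \nu(F)\le c\}.\tag{8}$$

For $c=0$, (7) forces $F=C$ and $Z=E$. This is the strong second-order condition known from the ample case.

*Proof.* If $c=d$, take $F=C$ and $Z=\{0\}$. Otherwise restrict $q$ to $\operatorname{rge}B^T\cong\mathbb R^{d-c}$, so that $B$ is injective, and put

$$\psi(q):=\min\{\tfrac12\langle u,Au\rangle\mid u\in\Sigma(q)\}.$$

By Lemma 1, $\psi$ is continuous, nonnegative and positively homogeneous of degree two. If $\psi(q)=0$, then $0\in\Sigma(q)$ and so $Bq\in C^*$.

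For two solutions of (3), the symmetry of $A$ gives

$$\tfrac12\langle u',Au'\rangle-\tfrac12\langle u,Au\rangle+\langle B^Tu,q'-q\rangle=\langle u,s'\rangle+\tfrac12\langle u'-u,A(u'-u)\rangle.\tag{9}$$

By (4), the right-hand side is bounded in absolute value by a fixed multiple of $\|u'-u\|^2+\|q'-q\|^2$. Together with Lemma 1(b), this yields $\Lambda>0$ such that

$$\psi(q')\le\psi(q)-\langle B^Tu,q'-q\rangle+\tfrac\Lambda2\|q'-q\|^2\tag{10}$$

for all $q,q'$ and every $u\in\Sigma(q)$ attaining $\psi(q)$.

*Step 1: a smooth selection.* We use cell decomposition and definable choice for semialgebraic sets [12, Chapters 3, 6, 7]. For fixed $q$, the solution set of (3) is a finite union of connected $C^1$ manifolds. By (9), the function $\langle u,Au\rangle$ is constant on each of them. So the semialgebraic set

$$\{(q,\tfrac12\langle u,Au\rangle)\mid(q,u)\text{ solves (3)}\}$$

has finite fibers over $q$. Over each cell of a suitable finite decomposition of $\mathbb R^{d-c}$, it is a union of finitely many disjoint graphs of continuous semialgebraic functions. Cells are connected and $\psi$ is continuous, so on each cell $\psi$ coincides with one of these functions. Hence $\psi$ is semialgebraic.

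Consequently there is a semialgebraic map $\tilde u$ such that $(q,\tilde u(q))$ solves (3) and $\psi(q)=\frac12\langle\tilde u(q),A\tilde u(q)\rangle$ for all $q$. It is of class $C^1$ on an open set $O$ with null complement. By (9), $\nabla\psi=-B^T\tilde u$ on $O$, so $\psi$ is of class $C^2$ there.

*Step 2: a point where $\nabla^2\psi$ is positive definite.* We use a contact set argument of Alexandrov–Jensen type, cf. [9, Lemma A.3]. Let $w=B^Tz$ with $z\in\operatorname{int}C$. Such $w$ fill a nonempty open subset of $\mathbb R^{d-c}$.

The set $\{q\mid\psi(q)+\langle w,q\rangle\le0\}$ is bounded. Otherwise we would find a unit vector $\zeta$ with $\psi(\zeta)=0$ and $\langle z,B\zeta\rangle\le0$, which is impossible since $0\ne B\zeta\in C^*$. So $\psi+\langle w,\cdot\rangle$ has a minimizer $q=q(w)$. At this point the vector $B^Tu$ in (10) must equal $w$, and therefore

$$0\le\psi(q')-\psi(q)+\langle w,q'-q\rangle\le\tfrac\Lambda2\|q'-q\|^2\quad\text{for all }q'.$$

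Let $q_i=q(w_i)$, $i=1,2$. The upper estimate at $q_1$ and the lower one at $q_2$, both with $q'=q_1+(w_1-w_2)/\Lambda$, give

$$\psi(q_2)-\psi(q_1)-\langle w_2,q_1-q_2\rangle\le-\frac{\|w_1-w_2\|^2}{2\Lambda}.$$

Adding the inequality with the indices exchanged, we obtain $\|w_1-w_2\|\le\Lambda\|q_1-q_2\|$.

The set of $w$ with $q(w)\notin O$ is thus a Lipschitz image of a null set, hence null. For the remaining $w$ we have $w=-\nabla\psi(q(w))$. By Sard's theorem, almost all of them are regular values of $-\nabla\psi|_O$. For such a $w$, the Hessian of $\psi$ at $\hat q:=q(w)\in O$ is nonsingular and positive semidefinite, hence positive definite.

*Step 3: the subspace $Z$.* Put $u=\tilde u(\hat q)$, $F=F(u)$ and $J=\nabla\tilde u(\hat q)$. Since $B^TJ=-\nabla^2\psi(\hat q)$, the map $J$ is injective. For $a\in F^\triangle$, the nonnegative function $\langle a,\tilde u(\cdot)\rangle$ vanishes at $\hat q$, so $J^Ta=0$. Both $\operatorname{rge}J$ and $\operatorname{sp}F$ thus lie in $(F^\triangle)^\perp$. For $Z:=\operatorname{rge}J\cap\operatorname{sp}F$ we get

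$$\dim Z\ge(d-c)+\dim F-(d-\nu(F)),$$

which is (7).

Finally, let $0\neq v=J\zeta\in Z$. For small $\varepsilon>0$ the two functions $q\mapsto\langle u\pm\varepsilon v,A\tilde u(q)+Bq\rangle$ are nonnegative and vanish at $\hat q$. Hence $\langle v,AJ\zeta+B\zeta\rangle=0$, and

$$\langle v,Av\rangle=-\langle B^TJ\zeta,\zeta\rangle=\langle\nabla^2\psi(\hat q)\zeta,\zeta\rangle>0 .\qquad∎$$

**Remark 2.** Suppose in addition that (3) has only one solution for each $q$. Then the point $u\in\operatorname{ri}F$ from Step 3 is the unique minimizer of $y\mapsto\frac12\langle y,Ay\rangle+\langle B\hat q,y\rangle$ over $C$. So $A$ is positive definite on all of $\operatorname{sp}F$, and $n_+(A)\ge r_C(c)$.

Without uniqueness one cannot always take $Z=\operatorname{sp}F$.

**Example 2.** Let $\Gamma=\mathbb R^4_+$, $(\bar p,\bar x)=(0,0)$ and

$$H(p,x)=\begin{bmatrix}1&9&2&2\\9&1&2&2\\2&2&1&9\\2&2&9&1\end{bmatrix}x+\begin{bmatrix}p_1\\p_1\\p_2\\p_2\end{bmatrix}.$$

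Split $x$ into the pairs $(x_1,x_2)$ and $(x_3,x_4)$. At a solution, the two entries of a pair are equal whenever both are positive. Therefore $S(p)$ is obtained as follows. Choose $\theta\in\{1,5\}^2$ and solve the linear complementarity problem

$$0\le y\ \perp\ \begin{bmatrix}\theta_1&2\\2&\theta_2\end{bmatrix}y+p\ge0 .$$

Then take as the $i$-th pair $(y_i,0)$ or $(0,y_i)$ if $\theta_i=1$, and $(y_i/2,y_i/2)$ if $\theta_i=5$.

For $\theta\ne(1,1)$ the matrix is positive definite, and $y$ is a Lipschitz function of $p$. For $\theta=(1,1)$, a solution with $y_i=0$ is also a solution for $\theta_i=5$, while a positive solution continues locally as a linear function of $p$. So every point of the closed set $\operatorname{gph}S$ lies on a local Lipschitz selection, with a uniform constant. Continuation along segments shows that $S$ has the Aubin property.

Here (A3) holds and $c=2$, so a face satisfying (7) has dimension at least two. However, all $2\times2$ principal submatrices of $A$ are indefinite. The eigenvalues of $A$ are $14,6,-8,-8$, so (8) holds with equality. △

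### 4.3 The directional criterion attains the rank bound

Let $C\subset\mathbb R^d$ be a closed convex cone with nonempty interior. Consider the GE

$$0\in Bp+Ax+N_C(x),\qquad(\bar p,\bar x)=(0,0).\tag{11}$$

It satisfies (A1) and (A2), its critical cone is $C$, and it coincides with its linearization (3).

The kernel condition in the next lemma is the one used by Cui, Hoheisel, Nghia and Sun [10] to characterize tilt stability.

**Lemma 3.** *Let $C^*$ be cone reducible at all its points. Let $A$ be symmetric, positive semidefinite and satisfy (A3). Assume that*

$$\ker A\cap\operatorname{sp}(C\cap[s]^\perp)=\{0\}\quad\text{for every nonzero solution }(q,u)\text{ of (3)}.\tag{12}$$

*Then (11) satisfies (C1) and (C2), and $S$ is single-valued.*

*Proof.* The graph of $M$ is a closed cone. Hence $DM(0,0,0)=M$, and the directional coderivative in direction $(q,u,0)$ equals the limiting coderivative at $(q,u,0)$. By (A3), the function $\frac12\langle u,Au\rangle+\langle Bq,u\rangle$ attains its minimum over $C$, which gives (C1).

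For (C2) we must show that, at a nonzero solution of (3),

$$-Av\in D^*N_C(u,-s)(v)\ \Rightarrow\ v=0 .$$

For a maximal monotone mapping one has $\langle w,v\rangle\ge0$ whenever $w$ belongs to the value of its coderivative at $v$ [22, Theorem 2.1]. Thus $Av=0$ and $0\in D^*N_C(u,-s)(v)$. Since $(u,-s)\in\operatorname{gph}N_C$ if and only if $(s,-u)\in\operatorname{gph}N_{C^*}$, the last inclusion means $v\in D^*N_{C^*}(s,-u)(0)$.

Let $\varphi$ reduce $C^*$ at $s$ to a pointed cone $\Omega$, and let $\nabla\varphi(s)^T\mu=-u$. The chain rule [15, Theorem 4 and Remark 4] gives

$$D^*N_{C^*}(s,-u)(0)=\nabla\varphi(s)^TD^*N_\Omega(0,\mu)(0)\subset\operatorname{rge}\nabla\varphi(s)^T.$$

Because $\Omega^*$ has nonempty interior and $C\cap[s]^\perp=\nabla\varphi(s)^T\Omega^*$, this range equals $\operatorname{sp}(C\cap[s]^\perp)$. Now (12) yields $v=0$.

If $u,u'\in S(q)$, then (4) gives $A(u'-u)=0$ and $s'=s$. So $u=u'$ by (12). ∎

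**Theorem 4.** *Let $C\subset\mathbb R^d$ be a pointed closed convex cone with nonempty interior, whose dual is cone reducible at all its points. Let $F\ne\{0\}$ be an exposed face of $C$ and let $\nu(F)\le c<d$. Then there are a symmetric positive semidefinite $A$ of rank $\dim F$ and an injective $B:\mathbb R^{d-c}\to\mathbb R^d$ such that (11) satisfies (A3), (C1) and (C2).*

*If all faces of $C$ are exposed, then for every $0\le c<d$ equality in (5) is therefore attained by a system to which Theorem 1 applies.*

*Proof.* By Lemma 3 it suffices to achieve (A3) and (12). These conditions persist when $B$ is restricted to a subspace, so we may assume $c=\nu(F)$. If $F=C$, take $A=B=I$.

Otherwise choose $\bar s\in\operatorname{ri}F^\triangle$, a unit vector $e\in\operatorname{ri}F$, and $a\in\operatorname{int}C^*$ with $\langle a,e\rangle=1$. Then

$$C\cap[\bar s]^\perp=F,\qquad C^*\cap[e]^\perp=F^\triangle .$$

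Let $P$ be the orthogonal projection onto $\operatorname{sp}F\cap[e]^\perp$ and put $Y=(F^\triangle)^\perp\cap[e]^\perp$. Then $\operatorname{rge}P\subset Y$ and

$$\mathbb R^d=\operatorname{sp}F^\triangle\oplus[a]\oplus Y.$$

Let $\pi$ be the projection onto the first summand along the other two. For $\delta>0$ put $a_\delta=\bar s+\delta a\in\operatorname{int}C^*$, and define $A$ and an injective $B$ by

$$A=P+a_\delta a_\delta^T,\qquad\operatorname{rge}B=[a_{2\delta}]\oplus Y .$$

Then $\operatorname{rank}A=\dim F$, $\operatorname{rank}B=d-c$, and (A3) holds. We prove (12) for small $\delta$.

*Step 1: there is a neighborhood $U$ of $\bar s$, independent of $\delta$, such that*

$$\ker P\cap\operatorname{sp}(C\cap[s]^\perp)\subset C\cup(-C)\quad\text{for all }s\in C^*\cap U.\tag{13}$$

Let $\varphi$ reduce $C^*$ at $\bar s$ to a pointed cone $\Omega$. For $s\in C^*$ near $\bar s$, [23, Exercise 6.7] gives

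$$C\cap[s]^\perp=-N_{C^*}(s)=\nabla\varphi(s)^T\big(\Omega^*\cap[\varphi(s)]^\perp\big).\tag{14}$$

If the claim fails, there are $s_i\to\bar s$ in $C^*$ and unit vectors $v_i=\nabla\varphi(s_i)^T\eta_i$ with

$$\eta_i\perp\varphi(s_i),\qquad Pv_i=0,\qquad\pm v_i\notin C.$$

Since $\nabla\varphi(\bar s)$ is surjective, we may assume $\eta_i\to\eta$. The limit $v=\nabla\varphi(\bar s)^T\eta$ is a unit vector in $\operatorname{sp}F\cap\ker P=[e]$. After a change of signs, $v=e$.

Now $\nabla\varphi(\bar s)^T$ is an isomorphism onto $\operatorname{sp}F$ which maps $\Omega^*$ onto $F$. As $e\in\operatorname{ri}F$, we get $\eta\in\operatorname{int}\Omega^*$. Hence $\eta_i\in\Omega^*$ for large $i$, and $v_i\in C$ by (14). This contradiction proves (13).

*Step 2: for small $\delta$ and every nonzero solution of (3), a positive multiple of $s$ lies in $U$.*

We can write $s=\langle a_\delta,u\rangle a_\delta+\xi a_{2\delta}+y$ with $\xi\in\mathbb R$ and $y\in Y$. Then $\pi s=\beta\bar s$ with $\beta:=\langle a_\delta,u\rangle+\xi$, and $\langle e,s\rangle=\delta(\langle a_\delta,u\rangle+2\xi)$. Thus

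$$2\beta=\langle a_\delta,u\rangle+\frac{\langle e,s\rangle}{\delta},$$

and both terms on the right are nonnegative. If $\beta=0$, then $u=0$ and $s\in F^\triangle$, so $s=\pi s=0$ and $q=0$. For a nonzero solution we therefore have $\beta>0$ and

$$s/\beta\in Q_\delta:=\{s'\in C^*\mid\pi s'=\bar s,\ \langle e,s'\rangle\le2\delta\}.$$

The closed convex sets $Q_\delta$ decrease to $\{\bar s\}$ as $\delta\searrow0$. By compactness, $Q_\delta$ misses any given sphere around $\bar s$ once $\delta$ is small, and by convexity it then lies inside this sphere. So $Q_\delta\subset U$ for small $\delta$.

Fix such a $\delta$ and let $v$ belong to the intersection in (12). From $Av=0$ we get $Pv=0$ and $\langle a_\delta,v\rangle=0$. By Step 2 and (13), $v\in C\cup(-C)$. Since $a_\delta\in\operatorname{int}C^*$, it follows that $v=0$.

The last assertion follows because $\nu(\{0\})=d>c$, so a minimizing face in (2) is nonzero. ∎

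**Remark 3.** For (11), the standard non-directional condition (see [20, Section 4.4] and the discussion in [14]) reads

$$0\in A^Tv+D^*N_C(0,0)(v)\ \Rightarrow\ B^Tv=0.$$

Approaching the origin through $\operatorname{int}C\times\{0\}$ shows that $0\in D^*N_C(0,0)(v)$ for every $v$. The condition thus requires $\ker A^T\subset\ker B^T$, and so $\operatorname{rank}A\ge d-c$, whatever the shape of $C$.

## 5 Polyhedral, Lorentz and Löwner cones

Pointed polyhedral cones, Lorentz cones, Löwner cones and their products are facially exposed, and their duals are cone reducible. Theorem 4 therefore applies to all of them, and it remains to evaluate (2).

A face of a polyhedral cone has $\nu(F)=d-\dim F$. A nonzero proper face of a Lorentz cone has $\dim F=\nu(F)=1$. The faces of the Löwner cone $\mathbb S^k_+$ have $\dim F=\binom{k-i+1}2$ and $\nu(F)=\binom{i+1}2$ for $i=0,\dots,k$. For products, both quantities add up over the factors. Let $\tau(c)$ denote the largest integer $j\ge 0$ with $\binom{j+1}2\le c$.

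**Corollary 1.** *Consider all systems (1) satisfying (A1)–(A3) with a given critical cone $C$ and a given corank $0<c<d$. The least rank of $A$ compatible with the Aubin property equals the least rank compatible with (C1) and (C2), and it is as follows.*

| $C$ | $d$ | least rank of $A$ |
|---|---|---|
| pointed polyhedral cone | $\dim C$ | $d-c$ |
| Lorentz cone | $\dim C$ | $1$ |
| Löwner cone $\mathbb S^k_+$ | $\binom{k+1}2$ | $\binom{k-\tau(c)+1}2$ |

*For symmetric $A$, the same numbers are the least values of $n_+(A)$ in the first two cases. This also holds in the third case if $c=\binom{j+1}2$ with $j\le(k+1)/2$.*

*Proof.* The statements on the rank follow from Theorems 1, 2 and 4. The matrices in Theorem 4 are positive semidefinite, so only the lower bounds on $n_+(A)$ remain. For polyhedral cones, (8) gives $d-c$. For Lorentz cones, (A3) gives $n_+(A)\ge1$. For Löwner cones, $\binom{k-i+1}2+\binom{i+1}2$ is nonincreasing over the integers $0\le i\le(k+1)/2$, so the minimum in (8) is attained at $i=j$. ∎

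For $C=\mathbb S^k_+$, the bound (5) takes the symmetric form

$$\tau(\operatorname{rank}A)+\tau(c)\ge k .$$

If $c=\binom{j+1}2$, then $(d-c)-r_C(c)=j(k-j)$. This is the gain over the bound from Remark 3 announced in the introduction.

**Example 3.** For $k\ge2$ and $p=(p_1,w)\in\mathbb R\times\mathbb R^{k-1}$ consider

$$\min_{X\in\mathbb S^k_+}\ \tfrac12(\operatorname{tr}X)^2+\Big\langle\begin{bmatrix}2p_1&w^T\\w&p_1I\end{bmatrix},X\Big\rangle .$$

Its optimality condition has the form (11) with $\operatorname{rank}A=1$. At a solution, the lower right block of the matrix $s$ from (3) equals $\frac12(\operatorname{tr}X+s_{11})I$. This block is positive definite unless $X=0$ and $s_{11}=0$, in which case $p=0$. So for every nonzero solution $C\cap[s]^\perp$ is a ray or $\{0\}$, and (12) holds.

Theorem 1 thus certifies the Aubin property with $k$ independent parameters. By Remark 3, the standard condition allows at most one when $\operatorname{rank}A=1$. By Theorem 2, any system with this critical cone satisfying (A1)–(A3) and $\operatorname{rank}B\ge k+1$ can have the Aubin property only if $\operatorname{rank}A\ge3$. △

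**Remark 4.** At a general nondegenerate point of a semidefinite constraint, $C$ is linearly isomorphic to $\mathbb R^{d_0}\times\mathbb S^k_+$, where $k$ is the defect of strict complementarity. Since $r_{\mathbb R^{d_0}\times C_0}(c)=d_0+r_{C_0}(c)$, Theorem 2 gives

$$\operatorname{rank}A\ge d_0+\binom{k-\tau(c)+1}2\quad\text{for }c<\binom{k+1}2.$$

This remains sharp for the Aubin property: append $d_0$ decoupled equations $x_i+p_i=0$ to a system from Theorem 4. We do not claim (C2) for the enlarged system.

**Remark 5.** For structured parameterizations, the inclusion in Theorem 2(i) gives further information. Let $C=\mathbb S^k_+$ and let $\operatorname{rge}B$ consist of the matrices supported on the diagonal and on the edges of a graph. By that inclusion and compactness, every partial matrix with this pattern that has a positive semidefinite completion has one of rank at most $\tau(\operatorname{rank}A)$. The least rank with this property is the Gram dimension of the graph, which is minor monotone [18]. Hence, under the assumptions of Theorem 2, a complete minor on $j$ vertices forces $\operatorname{rank}A\ge\binom{j+1}2$.

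## 6 Conclusion

Under (A1)–(A3), the loss of rank that a non-ample parameterization can compensate is limited by the facial structure of the critical cone. For pointed polyhedral, Lorentz and Löwner cones and their products, the directional criterion of Gfrerer and Outrata reaches this limit at every corank $c<d$. A sharper criterion may recognize further individual systems, but within this class it cannot certify a lower rank.

The eigenvalue bound (8) has been shown to be sharp only in the cases listed in Corollary 1 and for $c=0$. We do not know whether $n_+(A)\ge r_C(c)$ always holds under the assumptions of Theorem 3. Remark 2 settles this when the linearized problem is uniquely solvable, and Example 2 shows that its argument does not extend to the general case.

## References

1. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Complementarity and nondegeneracy in semidefinite programming. Math. Program. 77, 111–128 (1997)
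2. Anderson, R.D., Klee, V.L.: Convex functions and upper semi-continuous collections. Duke Math. J. 19, 349–357 (1952)
3. Barvinok, A.I.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. 13, 189–202 (1995)
4. Benko, M., Gfrerer, H., Outrata, J.V.: Stability analysis for parameterized variational systems with implicit constraints. arXiv:1902.07464
5. Bonnans, J.F., Ramírez C., H.: Perturbation analysis of second-order cone programming problems. Math. Program. 104, 205–227 (2005)
6. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
7. Chen, L., Chen, R., Sun, D., Zhang, L.: Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming. arXiv:2408.08232
8. Chen, L., Chen, R., Sun, D., Zhu, J.: Aubin property and strong regularity are equivalent for nonlinear second-order cone programming. arXiv:2406.13798
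9. Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bull. Amer. Math. Soc. 27, 1–67 (1992)
10. Cui, Y., Hoheisel, T., Nghia, T.T.A., Sun, D.: Lipschitz stability of least-squares problems regularized by functions with $C^2$-cone reducible conjugates. arXiv:2409.13118
11. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. 6, 1087–1105 (1996)
12. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
13. Friedland, S., Loewy, R.: Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. Pacific J. Math. 62, 389–399 (1976)
14. Gfrerer, H., Outrata, J.V.: On Lipschitzian properties of implicit multifunctions. SIAM J. Optim. 26, 2160–2189 (2016)
15. Gfrerer, H., Outrata, J.V.: On the Aubin property of a class of parameterized variational systems. Math. Methods Oper. Res. 86, 443–467 (2017); arXiv:1704.00536
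16. Gfrerer, H., Outrata, J.V.: On the Aubin property of solution maps to parameterized variational systems with implicit constraints. arXiv:1810.12604
17. Gutkin, E., Jonckheere, E.A., Karow, M.: Convexity of the joint numerical range: topological and differential geometric viewpoints. Linear Algebra Appl. 376, 143–171 (2004)
18. Laurent, M., Varvitsiotis, A.: A new graph parameter related to bounded rank positive semidefinite matrix completions. Math. Program. 145, 291–325 (2014)
19. Ma, J., Sun, D.: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194
20. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
21. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. 23, 339–358 (1998)
22. Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM J. Optim. 8, 287–299 (1998)
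23. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
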